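\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\newcommand{\E}{\mathbb{E}}
\newcommand{\KS}{E_{\mathrm{KS}}}
\newcommand{\dle}{\mathrel{\dot{\leq}}}
\newcommand{\dge}{\mathrel{\dot{\geq}}}

\begin{document}
\title{Optimal Hierarchical Ensembles for the Asymmetric Broadcast Channel Can Require Infinitely Many Layers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask how large the best hierarchical ensemble for the asymmetric broadcast channel must be. The criterion is the exact random coding exponent of the weak user, subject to reliable decoding by the strong user. For degraded channels with binary alphabets and positive transition probabilities, we prove a dichotomy. Either the cloud--center decoder of K\"orner and Sgarro, with rate splitting, is as good as optimal decoding at every depth, or no finite depth is optimal. The second case occurs for binary symmetric channels. For two identical binary symmetric channels and a sum rate approaching capacity, we find the leading term of the best exponent over all depths. Below an explicit common rate, the part of this term that is lost with $k$ layers is of exact order $1/k^2$. The auxiliary alphabets, in contrast, can be taken finite for all discrete memoryless channels. In the ensemble of Averbuch and Merhav, $|\mathcal X|+|\mathcal Z|$ letters suffice, and $|\mathcal Z|/2$ letters can be necessary even when $|\mathcal X|=3$.
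\end{abstract}

\section{Introduction}

In the asymmetric broadcast channel (ABC), a common message is sent to two receivers, and a private message is sent to one of them, the \emph{strong user}. The other receiver is the \emph{weak user}. K\"orner and Marton \cite{KM77} found the capacity region using the hierarchical codes of Cover \cite{Cover} and Bergmans \cite{Berg}, in which the common message selects a cloud center and the private message selects one of its satellites.

The study of error exponents began with K\"orner and Sgarro \cite{KS}, whose weak decoder examines only the cloud centers. Optimal decoding was analyzed by Kaspi and Merhav \cite{Kaspi} and by Merhav \cite{Bin}. Averbuch and Merhav \cite{AM} then gave simple formulas for the exact exponents of the fixed composition ensemble, together with universal decoders that attain them. They showed that, for a given code distribution, the weak user can gain by examining the satellites too. Later works added expurgation \cite{AWM} and erasures \cite{CT}.

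The ensemble of \cite{AM} has two size parameters. One is the size of the auxiliary alphabet, and \cite{AM} leaves open whether a finite size is optimal. The other is the depth of the hierarchy. If the weak user benefits from the interior of a cloud, it is natural to organize each cloud into sub-clouds, these into smaller ones, and so on. Our question is whether this process ends: \emph{is there a best hierarchical ensemble?}

For binary degraded channels with positive entries, we show that once the satellites improve on the optimized exponent of \cite{KS}, every further layer improves strictly on the previous one. Thus, the decoder of \cite{AM} beats the optimized cloud--center decoder only at rates where no finite hierarchy is optimal. For two identical binary symmetric channels (BSCs) near capacity, we solve the infinite--depth problem to leading order, and we determine how fast finite hierarchies approach the solution. We also answer the question of \cite{AM} on the auxiliary alphabet. All these results concern ensemble averages. We do not claim a converse for arbitrary codes.

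Additional layers have been used before for other purposes. Nair and El Gamal \cite{NE} let a third receiver find the common message through an intermediate layer, and our decoder uses this idea at all levels. Shamai and Steiner \cite{SS} use a continuum of layers to serve a continuum of fading states. Merhav \cite{GREM} relates hierarchical codes to the generalized random energy model. Here there are only two messages and two fixed, known channels. Our dichotomy resembles a spin glass theorem of Auffinger, Chen and Zeng \cite{ACZ}, which is also proved by improving an arbitrary finite--step optimizer. The situation contrasts with the Gaussian broadcast channel with unequal noise levels, where Tan \cite{Tan} has shown that ordinary superposition is optimal to the second order.

Section 2 defines the ensembles, and Section 3 states the results. Section 4 develops the tools that hold for all channels. Section 5 proves the dichotomy, and Section 6 treats the BSC. The lower bound on the alphabet size is proved in the Appendix.

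\section{Notation Conventions and Problem Formulation}

\subsection{Notation Conventions}

All alphabets are finite, logarithms are natural, and $h$ is the binary entropy function. Information measures with the subscript $Q$ refer to a test channel $Q$, and those without a subscript refer to the true channel. The symbols $\doteq$, $\dle$ and $\dge$ denote relations up to a factor $e^{o(n)}$, and $[t]_+=\max\{0,t\}$. Letters of probability zero are ignored. We use the standard estimates of the method of types \cite{CK}, and code distributions are approximated by types with the same support.

\subsection{Problem Formulation}

The strong and weak users observe the memoryless channels $W_1(y|x)$ and $W_2(z|x)$, with alphabets $\mathcal X,\mathcal Y,\mathcal Z$. The private rate is $R_y>0$, the common rate is $R_z>0$, and $R=R_y+R_z$ is below the capacity of $W_1$.

An \emph{ensemble of depth $k$} consists of a distribution $P$ of $(U_1,\dots,U_k,X)$ and cumulative rates
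\[
S_0=0,\qquad R_z\le S_1\le\dots\le S_k\le S_{k+1}=R .
\]
Write $V_j=(U_1,\dots,U_j)$ for $j\le k$, with $V_0$ constant, and $V_{k+1}=(V_k,X)$. The code is a tree. Its first level consists of $\lceil e^{nR_z}\rceil$ groups of $\lceil e^{n(S_1-R_z)}\rceil$ nodes, one group per common message. A group together with its descendants is a \emph{cloud}. A node at level $j\in\{1,\dots,k\}$ has $\lceil e^{n(S_{j+1}-S_j)}\rceil$ children. Each node at level $j$ carries a vector $\mathbf v_j$, drawn uniformly among the vectors of type $P_{V_j}$ that extend the vector of its parent. These draws are conditionally independent. The private message selects a leaf of the cloud, and the $X$--component of this leaf is transmitted.

The ensemble of \cite{AM} is the case $k=1$, $S_1=R_z$. A choice $S_1>R_z$ is rate splitting.

An ensemble is \emph{admissible} if
\begin{equation}\label{adm}
R-S_j\le I(X;Y|V_j),\qquad 0\le j\le k .
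\end{equation}
These are the usual superposition constraints. By Fano's inequality, they are necessary for the strong user's error probability to vanish. That probability decays exponentially if the constraints with $S_j<R$ are strict. Every admissible ensemble is a limit of such strictly admissible ones: mix $P$ slightly with a distribution whose $X$--marginal achieves capacity, and raise the $S_j$ slightly. Our goal is to maximize, over admissible ensembles, the exponent of the weak user's average error probability under optimal decoding.

\section{Main Results}

\subsection{A Dichotomy for the Optimal Depth}

For a test channel $Q=Q_{Z|V_{k+1}}$, define
\[
D(Q)=D(Q\|W_2|P),\qquad \psi_j(Q)=I_Q(V_j;Z)-S_j ,
\]
so that $\psi_0=0$. Lemma 1 below shows that the exact exponent of the weak user is
\begin{equation}\label{exp}
E(P,S)=\min_Q\Big\{D(Q)+\max_{0\le j\le k+1}\psi_j(Q)\Big\}.
\end{equation}
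This expression is continuous in $(P,S)$, and for $k=1$, $S_1=R_z$, it is the formula of \cite{AM}.

Let $E_k$ be the supremum of (\ref{exp}) over admissible ensembles of depth $k$, with arbitrary finite auxiliary alphabets, and let $E_\infty=\sup_kE_k$. Let $\KS$ be the supremum of the K\"orner--Sgarro exponent
\[
\min_Q\big\{D(Q)+[\psi_1(Q)]_+\big\}
\]
over admissible ensembles of depth one. Since a level can be repeated, $\KS\le E_1\le E_2\le\cdots$.

\medskip\noindent\textbf{Theorem 1.} Let $|\mathcal X|=|\mathcal Y|=|\mathcal Z|=2$, let all transition probabilities be positive, and let $W_2$ be a stochastically degraded version of $W_1$, possibly equal to it. Then, for every $k\ge1$,
\[
E_k>\KS\quad\Longrightarrow\quad E_{k+1}>E_k .
\]
Hence, either $E_\infty=\KS$, or $E_k<E_\infty$ for every $k$.
\medskip

Section 5 contains the proof. We add two comments.

\noindent$\bullet$ The comparison is between fully optimized ensembles. No choice of alphabets, distributions or rates at depth $k$ compensates for the missing layer. By continuity, the better ensemble can be chosen with a positive exponent for the strong user as well.

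\noindent$\bullet$ To exceed $\KS$, an ensemble must have two levels that share the maximum in (\ref{exp}), as in the regions R--2 and R--3 of the phase diagram in \cite{AM}. The proof shows that a new level, placed between two such levels, is better than both against the dominant test channel.

\subsection{The Binary Symmetric Channel}

Let $W_1=W_2$ be a BSC with crossover probability $p\in(0,\frac12)$. This is also the setting of bit--wise unequal error protection \cite{BNZ}. Define
\[
\theta=1-2p,\quad \phi(m)=\ln2-h\Big(\frac{1-m}2\Big),\quad L(m)=\phi'(m)=\operatorname{artanh}m,\quad \sigma=L(\theta).
\]
The capacity is $C=\phi(\theta)$. For $a\in[-\theta,\theta]$, let
\[
\ell(a)=L(a)+\sigma,\qquad \alpha(a)=\frac{a+\theta}{\ell(a)},
\]
where $\alpha(-\theta)$ is defined by continuity. We will see that $\alpha$ is strictly concave, with a maximizer $m^*\in(0,\theta)$. For $m\in[0,\theta]$, set
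\[
G(m)=\frac{\ell^2(m)}{m+\theta}\int_m^\theta[\alpha'(a)]_+^2\,da,\qquad
\Lambda(m)=\frac{L^2(m)}{1+G(m)} .
\]
For $r\in(0,C)$, let $m_r>0$ solve $\phi(m_r)=r$, and let
\begin{equation}\label{Gamma}
\Gamma(r)=\min\{\E\Lambda(m):\ \E\phi(m)\ge r\}>0,
\end{equation}
where $m$ ranges over random variables in $[0,\theta]$. Two values of $m$ suffice.

\medskip\noindent\textbf{Theorem 2.} For this channel, let $R_z=r\in(0,C)$ and $R_y=C-r-\delta$. The limits $e_k=\lim_{\delta\downarrow0}E_k/\delta^2$ exist for $k=\mathrm{KS},1,2,\dots,\infty$, and the following hold.

\noindent(a) We have
\[
e_{\mathrm{KS}}=e_1=\frac1{2(1-\theta^2)L^2(m_r)},\qquad e_\infty=\frac1{2(1-\theta^2)\Gamma(r)} .
\]
(b) If $r<\phi(m^*)$, there are positive constants $K_1,K_2$, depending only on $p$ and $r$, such that
\[
\frac{K_1}{k^2}\le e_\infty-e_k\le\frac{K_2}{k^2}\qquad\text{for all }k\ge1 .
\]
(c) If $r<\phi(m^*)$, then $E_1<E_2<E_3<\cdots$ for every sufficiently small $\delta>0$. For each such $\delta$, all these inequalities persist when the crossover probability of $W_1$ is lowered by a sufficiently small amount.
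\medskip

The theorem is proved in Section 6.

\noindent$\bullet$ The optimal limiting hierarchy has a simple form. Use the alphabet $\{\pm1\}$, and follow the bias $\E[Y|V_j]$ of one coordinate down the tree. If it starts in $(0,m^*)$, it grows continuously up to $m^*$, unless at some level the coordinate is frozen to the input $-1$. Negative biases behave symmetrically.

\noindent$\bullet$ The gain satisfies $e_\infty/e_1\ge1+G(m_r)$. For $p=0.1$, we have $C\approx0.37$, $\phi(m^*)\approx0.11$ and $G(0)\approx0.016$, so this guaranteed gain is small. As $p\to0$, however, $\sigma\alpha'(a)\to1$ for each $a\in[0,1)$, and Fatou's lemma gives $\liminf_{p\to0}e_\infty/e_1\ge2/(1+m_r)$. This is close to two at low common rates.

\subsection{The Size of the Auxiliary Alphabets}

For the ensemble of \cite{AM}, write $E_{\rm w}$ for (\ref{exp}). The exact exponent of the strong user is \cite[Theorem 1 and Section 3.2]{AM}
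\begin{equation}\label{Es}
E_{\rm s}=\min_{Q_{Y|UX}}\Big\{D(Q\|W_1|P)+\min\big\{[I_Q(UX;Y)-R]_+,\ [I_Q(X;Y|U)-R_y]_+\big\}\Big\}.
\end{equation}

\noindent\textbf{Theorem 3.} For any $W_1,W_2$ and any finite $k$, the supremum $E_k$ is attained with $|\mathcal U_j|\le|\mathcal X|+|\mathcal Z|+k-j$. In the ensemble of \cite{AM}, every $P_{UX}$ can be replaced by one with $|\mathcal U|\le|\mathcal X|+|\mathcal Z|$ without decreasing $E_{\rm s}$ or $E_{\rm w}$.
\medskip

For the capacity region, $|\mathcal X|+2$ letters suffice \cite{KM77}. For exponents, there is no bound in terms of $|\mathcal X|$ alone, and the linear dependence on $|\mathcal Z|$ cannot be improved.

\medskip\noindent\textbf{Theorem 4.} For every $d\ge3$, there are channels with $|\mathcal X|=3$, $|\mathcal Z|=2d$ and finite $\mathcal Y$, a pair of rates, and a distribution $P_{UX}$ with $E_{\rm s},E_{\rm w}>0$ in the ensemble of \cite{AM}, such that every distribution with both exponents at least as large has $|\mathcal U|\ge d$.

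\section{Ensembles of Arbitrary Depth}

\subsection{The Exact Exponent}

The first lemma extends the formula and the universal decoder of \cite{AM}.

\medskip\noindent\textbf{Lemma 1.} The exponent of the weak user under optimal decoding is (\ref{exp}).

\noindent\textbf{Proof.} Consider the decoder that finds the node, at any level $j\ge1$, with the largest score $\hat I(\mathbf v_j;\mathbf z)-S_j$, where $\hat I$ is the empirical mutual information. It outputs the cloud of this node. Let $Q$ be the conditional type of $\mathbf z$ given the vector of the transmitted leaf. An error requires a node in another cloud with a score of at least $t=\max_{j\ge1}\psi_j(Q)$. The vector of such a node is uniform on its type class and independent of $\mathbf z$. By the union bound, the conditional error probability is $\dle e^{-n[t]_+}$. Summing over types shows that (\ref{exp}) is achievable.

For the converse, reveal $Q$ to the decoder. Say that a leaf \emph{matches} if $\mathbf z$ has conditional type $Q$ given its vector. The posterior is uniform over the matching leaves. Condition on the transmitted leaf, its vector and $\mathbf z$. Let $N\ge1$ and $N'$ count the matching leaves inside and outside the correct cloud. They are independent, and $\E N'\doteq e^{-n\psi_{k+1}}$.

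Given a matching leaf, there are $\dle e^{n(R-S_j)}$ leaves whose last common ancestor with it is at level $j$. Each of them matches with probability $\doteq e^{-nI_Q(V_{k+1};Z|V_j)}$. With $K=\max_je^{n(\psi_j-\psi_{k+1})}$, it follows that $\E N\dle K$ and $\E (N')^2\dle K\,\E N'$. By the Cauchy--Schwarz inequality,
\[
\E\frac{N'}{N+N'}\ge\frac{(\E N')^2}{\E[N'(N+N')]}\dge\frac{\E N'}K\doteq e^{-n\max_j\psi_j}.
\]
The left side is the error probability of a decoder that samples from the posterior. Such a decoder errs at most twice as often as the optimal one, since $1-\sum_ip_i^2\le2(1-\max_ip_i)$ for any distribution. Finally, the type $Q$ has probability $\doteq e^{-nD(Q)}$. $\Box$

\subsection{Optimality Conditions}

Only test channels with $D(Q)<\infty$ matter. On these, $D$ is strictly convex and each $\psi_j$ is convex, so (\ref{exp}) has a unique minimizer. For a probability vector $w=(w_0,\dots,w_{k+1})$, let
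\[
F_w(Q)=D(Q)+\sum_jw_j\psi_j(Q).
\]
The minimizer of $F_w$ is positive wherever $W_2$ is. Otherwise, the slope of $D$ in the direction of $W_2$ would be $-\infty$, while the slopes of the $\psi_j$ are bounded above by convexity. Hence the minimizer is characterized by the stationarity condition
\begin{equation}\label{kkt}
Q(z|v_{k+1})\ \propto\ W_2(z|x)\prod_{j=1}^{k+1}\Big[\frac{Q(z)}{Q(z|v_j)}\Big]^{w_j},
\end{equation}
as a function of $z$ on the support of $W_2(\cdot|x)$.

Call $(Q,w)$ a \emph{saddle pair} if (\ref{kkt}) holds and $w$ is supported on the maximizers of $\psi_j(Q)$. The minimax theorem provides a saddle pair. In every saddle pair, $Q$ is the minimizer of (\ref{exp}), and $E(P,S)=F_w(Q)=\min F_w$.

We use two operations on ensembles. A level $j\in\{1,\dots,k\}$ is \emph{deleted} by attaching its variable to the next level. This preserves admissibility and removes $\psi_j$ from (\ref{exp}). Variables attached in this way to the leaves can be discarded. Indeed, the minimizer does not depend on them, because averaging $Q$ over them increases neither $D$ nor any remaining $\psi_i$.

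A level is \emph{inserted} after level $j\ge1$ as follows. Generate $U'$ from $V_{j+1}$ by any channel with finitely many outputs. Place $V'=(V_j,U')$ between $V_j$ and $V_{j+1}$, with a rate $S'\in[S_j,S_{j+1}]$, and append $U'$ to all later levels. The constraints (\ref{adm}) of the old levels do not change.

\medskip\noindent\textbf{Lemma 2.} Insertion does not decrease the exponent. It increases the exponent strictly if the old minimizer $Q$ satisfies $I_Q(V';Z)-S'>\max_i\psi_i(Q)$.

\noindent\textbf{Proof.} Let $\tilde Q$ be the new minimizer, and let $\bar Q$ be its average over $U'$ given the old $V_{k+1}$. For every old level, $\psi_i(\tilde Q)\ge\psi_i(\bar Q)$. Also, $D(\tilde Q)\ge D(\bar Q)$, with equality only if $\tilde Q$ does not depend on $U'$. So the exponent does not decrease, and it can remain the same only if $\tilde Q=\bar Q=Q$. Under the stated condition, the new objective at $Q$ exceeds the old one. $\Box$

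\subsection{Proof of Theorem 3}

Instead of preserving the objective at every test channel, we preserve the condition (\ref{kkt}). Fix a saddle pair $(Q,w)$, a level $j\in\{0,\dots,k-1\}$ and a value $v$ of $V_j$. Vary $\pi=P_{U_{j+1}|V_j=v}$ within its support, keeping $Q$ and all the other transition probabilities of the chain $V_0,\dots,V_{k+1}$ fixed. Require that
\[
P_{X|V_j=v},\qquad Q_{Z|V_j=v},\qquad I(X;Y|V_i)\quad(j<i\le k)
\]
keep their values. Including normalization, these are at most $|\mathcal X|+|\mathcal Z|-1+k-j$ linear equations in $\pi\ge0$.

On the resulting polytope, (\ref{adm}) and (\ref{kkt}) continue to hold, and $F_w(Q)$ is affine in $\pi$. Choose a vertex that maximizes $F_w(Q)$. Its support is no larger than the number of equations. The new exponent is at least $\min F_w=F_w(Q)$, which is at least the old exponent. Repeating this for every $j$ and $v$, and relabeling the successors of each $v$, gives the stated alphabet sizes. The supremum is then attained by compactness.

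For the second assertion, split (\ref{Es}) into its two terms. By convexity, the first is minimized by a channel that ignores $U$, so it depends only on $P_X$. By the minimax theorem, the second equals
\[
\max_{0\le\rho\le1}\Big\{\sum_uP(u)f_\rho(u)-\rho R_y\Big\},
\]
where
\[
f_\rho(u)=\min_{Q_{Y|X}}\big\{D(Q\|W_1|P_{X|U=u})+\rho I_Q(X;Y|U=u)\big\}.
\]
Repeat the argument above with $k=1$, preserving $\sum_uP(u)f_\rho(u)$ for a maximizing $\rho$ in place of $I(X;Y|U)$. $\Box$

\section{Improving a Finite Hierarchy}

In this section, we prove Theorem 1. Suppose, to the contrary, that $E_{k+1}=E_k>\KS$.

\subsection{Two Active Levels}

Take an optimal ensemble of depth $k$, which exists by Theorem 3. Lowering the rates $S_j$ cannot decrease (\ref{exp}), so we may assume that
\begin{equation}\label{minrate}
S_j=\max\{R_z,\ R-I(X;Y|V_j)\},\qquad j\ge1 .
\end{equation}
Choose a saddle pair $(Q,w)$ with as few positive weights among $w_1,\dots,w_{k+1}$ as possible.

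Suppose that all these weights vanish, except possibly $w_j$. Then
\[
E_k=\min F_w\le\min\{D+[\psi_j]_+\}\le\KS,
\]
where the last step uses the depth--one ensemble with $U_1=V_j$ and rate $S_j$. Hence at least two of the weights are positive. Let $j<l$ be the last two such levels.

If $I_Q(V_l;Z|V_j)=0$, then $Q(z|v_l)=Q(z|v_j)$, and moving the weight $w_l$ to level $j$ gives a saddle pair with fewer positive weights. Therefore
\begin{equation}\label{pos}
S_l-S_j=I_Q(V_l;Z|V_j)>0 ,
\end{equation}
where the equality holds because $\psi_j(Q)=\psi_l(Q)$. Delete the levels strictly between $j$ and $l$. Their weights are zero, so $(Q,w)$ remains a saddle pair and the exponent is still $E_k$.

Now insert $V'=(V_j,U')$ between $V_j$ and $V_l$, with the rate $S'$ given by the rule (\ref{minrate}). The new ensemble is admissible and has depth at most $k+1$. By Lemma 2 and our assumption,
\begin{equation}\label{stable0}
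I_Q(U';Z|V_j)\le S'-S_j\qquad\text{for every }U' .
\end{equation}
If $R-I(X;Y|V_j)<R_z$, let $U'$ equal $V_l$ with a small probability and be an erasure otherwise. Then $S'=S_j=R_z$, and (\ref{stable0}) contradicts (\ref{pos}). Consequently, $S_j=R-I(X;Y|V_j)$, and (\ref{stable0}) becomes
\begin{equation}\label{stable}
I_Q(U';Z|V_j)\le I(U';Y|V_j)\quad\text{for every }U',\text{ with equality for }U'=V_l .
\end{equation}
Since $U'$ can be chosen separately for each value of $V_j$, both assertions of (\ref{stable}) hold conditionally on each value. Fix a value $v$ with $I_Q(V_l;Z|V_j=v)>0$.

\subsection{The Test Channel Must Imitate the Strong Channel}

Use the alphabets $\{0,1\}$. Let $c$ range over the values of $V_l$ that extend $v$, and let $\pi_0$ be their conditional distribution. Put $y_c=\Pr\{Y=1|c\}$ and $z_c=Q(Z=1|c)$. The $z_c$ are not all equal.

We express (\ref{stable}) through a concave envelope, as in \cite{Nair}. For a distribution $\pi$ of $c$, let
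\[
\Phi(\pi)=h(\pi\cdot y)-h(\pi\cdot z).
\]
The inequality in (\ref{stable}) says that $\Phi$ equals its upper concave envelope at the interior point $\pi_0$. Hence $\Phi$ lies below its tangent plane at $\pi_0$. The equality in (\ref{stable}) then says that $\Phi$ meets this plane at every vertex of the simplex.

In particular, the Hessian of $\Phi$ at $\pi_0$ is negative semidefinite. So every direction $e$ with $\sum_ce_c=0$ and $e\cdot y=0$ also has $e\cdot z=0$. It follows that $z_c=a+by_c$ for some $a$ and some $b\ne0$.

Consider $h(t)-h(a+bt)$ minus its tangent line at $\pi_0\cdot y$. This function vanishes at $\min_cy_c$ and at $\max_cy_c$, and it has a double zero strictly between them. By Rolle's theorem, its second derivative has two distinct zeros. That second derivative has the sign of
\[
b^2t(1-t)-(a+bt)(1-a-bt)=b(b+2a-1)\,t-a(1-a),
\]
which is affine in $t$ and must therefore vanish identically. Thus $(a,b)$ is $(0,1)$ or $(1,-1)$. After relabeling $\mathcal Z$ if necessary,
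\begin{equation}\label{imit}
z_c=y_c\qquad\text{for every }c .
\end{equation}

\subsection{Imitation Is Impossible}

Let $\lambda(t)=\ln\frac t{1-t}$, $a_x=W_1(1|x)$ and $\kappa_x=\lambda(W_2(1|x))$. Label the inputs so that $a_0<a_1$. The likelihood ratios of a degraded channel are averages of the likelihood ratios of the original channel. Therefore
\begin{equation}\label{odds}
\kappa_1-\kappa_0\le\lambda(a_1)-\lambda(a_0).
\end{equation}

Level $l$ is the only level after $j$ with positive weight. By (\ref{kkt}), at a value of $V_{k+1}$ that extends $c$ and has input $x$, the $Q$--probability of $Z=1$ is $b_x(\vartheta_c)$, where
\[
b_x(\vartheta)=\lambda^{-1}(\kappa_x+\vartheta),\qquad \vartheta_c=\mathrm{const}-w_l\lambda(z_c).
\]
The constant depends only on $v$. With $p_c=P(X=1|c)$, equation (\ref{imit}) reads
\begin{equation}\label{bal}
(1-p_c)\,[b_0(\vartheta_c)-a_0]+p_c\,[b_1(\vartheta_c)-a_1]=0 .
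\end{equation}
By (\ref{odds}), if the first bracket is negative then so is the second, and if the second is positive then so is the first. Both cases contradict (\ref{bal}). So the first bracket is nonnegative and the second is nonpositive.

Choose $c,c'$ with $y_c<y_{c'}$. Then $p_c<p_{c'}$, and $\vartheta_c>\vartheta_{c'}$ because $w_l>0$. Replacing $p_c$ by $p_{c'}$ does not increase the left side of (\ref{bal}). Next, replacing $\vartheta_c$ by $\vartheta_{c'}$ decreases it strictly. Hence (\ref{bal}) fails at $c'$, and this contradiction proves Theorem 1. $\Box$

\section{The Optimal Hierarchy for the BSC}

In this section, we prove Theorem 2, using the alphabet $\{\pm1\}$. Define
\begin{equation}\label{Gk}
\Gamma_k(r)=\inf\E A^2,\qquad A=\sum_{j=1}^{k+1}w_jL(m_j).
\end{equation}
The infimum is over probability vectors $w$ and finitely valued martingales $m_1,\dots,m_{k+1}$ with $m_{k+1}\in\{\pm\theta\}$ and $\E\phi(m_1)\ge r$. We first analyze (\ref{Gk}), and then show that it determines $e_k$.

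\subsection{Solution of the Martingale Problem}

A direct calculation gives
\[
\beta(a):=\alpha(a)-(a+\theta)\alpha'(a)=\frac{\alpha^2(a)}{1-a^2}=\Big(\frac{\sinh\ell(a)}{\ell(a)\cosh\sigma}\Big)^2 .
\]
By the last expression, $-\alpha''(a)=\beta'(a)/(a+\theta)$ is bounded below by a positive constant on $(-\theta,\theta]$. Thus $\alpha$ is strongly concave. Since $\alpha(0)=\alpha(\theta)=\theta/\sigma$, its maximizer $m^*$ lies in $(0,\theta)$.

Next, $L^2$ is an increasing convex function of $\phi$, because $dL^2/d\phi=2L'$ is positive and increasing on $(0,\theta)$. Hence, in (\ref{Gk}),
\begin{equation}\label{jensen}
\E L^2(m_1)\ge L^2(m_r).
\end{equation}

\noindent\textbf{Lemma 3.} For all $k\ge1$, we have $0\le\Gamma_k(r)-\Gamma(r)\le9\sigma^2/k^2$.

\noindent\textbf{Proof.} Condition on $m_1=m$, where $m\ge0$ by symmetry. We first show that $\E A^2\ge\Lambda(m)$.

Suppose that $m\ge m^*$. The tangent to $L$ at $m$ lies below $L$ on $[0,\theta]$ by convexity. It lies below $L$ at $-\theta$, since this is equivalent to $\alpha'(m)\le0$. By concavity of $L$ on $[-\theta,0]$, it therefore lies below $L$ on all of $[-\theta,\theta]$. Thus $\E A\ge L(m)$, and $\E A^2\ge L^2(m)=\Lambda(m)$.

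Suppose now that $m<m^*$. By the Skorokhod embedding theorem (see \cite{Obloj}), a square--integrable martingale started at $m$ has the law of a Brownian motion $B$, started at $m$, at nondecreasing integrable stopping times. So we may write $m_j=B_{\rho_j}$, with $\rho_1=0$. Since $|m_{k+1}|\le\theta$, the motion stays in $[-\theta,\theta]$ until time $\rho_{k+1}$, and we let it be absorbed at $\pm\theta$. Put
\[
M_t=\min\Big\{m^*,\max_{s\le t}B_s\Big\},\qquad M=M_\infty,\qquad T_a(b)=\alpha(a)+\alpha'(a)(b-a).
\]
For a stopping time $\tau$, the gambler's ruin formula gives
\begin{equation}\label{ruin}
\Pr\{M\ge s\,|\,\mathcal F_\tau\}=\frac{B_\tau+\theta}{s+\theta},\qquad M_\tau<s\le m^* .
\end{equation}
Integrating against $\beta'(s)=-(s+\theta)\alpha''(s)$, and using $\alpha'(m^*)=0$, we get
\[
\E[\beta(M)|\mathcal F_\tau]=\beta(M_\tau)+(B_\tau+\theta)\alpha'(M_\tau)=T_{M_\tau}(B_\tau).
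\]
This is a martingale of the Az\'ema--Yor type \cite{AY}. In particular, $\E\beta(M)=\alpha(m)$. Since $\alpha(b)\ell(b)=b+\theta$ and $\E B_\tau=m$, it follows that
\begin{equation}\label{rem}
\E[\beta(M)L(B_\tau)]=\alpha(m)L(m)+\Delta(\tau),\qquad
\Delta(\tau)=\E\big[\ell(B_\tau)\big(T_{M_\tau}(B_\tau)-\alpha(B_\tau)\big)\big].
\end{equation}
Concavity of $\alpha$ gives $\Delta(\tau)\ge0$. For $a\in[m,m^*]$, let $\tau_a$ be the hitting time of $\{-\theta,a\}$. Then $\Delta(\tau_a)=0$.

We next write a multiple of $\beta(M)$ as an average of the variables $L(B_{\tau_a})$. Since $\beta'/\ell=-\alpha\alpha''$, integration by parts gives
\[
J:=\int_m^{m^*}\frac{\beta'(a)}{\ell(a)}\,da=\alpha(m)\alpha'(m)+\int_m^{m^*}\alpha'(a)^2\,da .
\]
Define
\[
\gamma=\frac{L(m)}{\beta(m)+\ell(m)J}=\frac{L(m)}{\alpha(m)[1+G(m)]},\qquad A^*=\gamma\beta(M).
\]
Then $\gamma J\le L(m)/\ell(m)<1$. Let $\nu$ be the probability measure with density $\gamma\beta'/\ell$ on $(m,m^*)$ and an atom $1-\gamma J$ at $m$. Since $L(B_{\tau_a})=-\sigma+\ell(a)\mathbf 1\{M\ge a\}$,
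\[
\int L(B_{\tau_a})\,\nu(da)=-\sigma+(1-\gamma J)\ell(m)+\gamma[\beta(M)-\beta(m)]=A^* .
\]
Averaging (\ref{rem}) over $\nu$ yields $\E(A^*)^2=\gamma\alpha(m)L(m)=\Lambda(m)$. Applying (\ref{rem}) to the times $\rho_j$, we arrive at the identity
\begin{equation}\label{gap}
\E A^2-\Lambda(m)=\E(A-A^*)^2+2\gamma\sum_jw_j\Delta(\rho_j)\ \ge0 .
\end{equation}
Averaging over $m_1$ proves that $\Gamma_k(r)\ge\Gamma(r)$.

For the upper bound, draw $m_1$ from a finitely supported optimizer of (\ref{Gamma}), and take $w_1=\dots=w_k=1/k$. If $m_1\ge m^*$, let $m_j=m_1$ for $j\le k$. Otherwise, let $m_j=B_{\tau_{a_j}}$, where $a_1=m_1$ and $a_j$ is the $\frac{j-1}k$--quantile of $\nu$. In both cases, add a last martingale step to $\pm\theta$. The function $a\mapsto L(B_{\tau_a})$ has total variation at most $3\sigma$, so $|A-A^*|\le3\sigma/k$. The bound now follows from (\ref{gap}). $\Box$

\subsection{The Loss of a Finite Hierarchy}

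\noindent\textbf{Lemma 4.} If $r<\phi(m^*)$, there is $\kappa=\kappa(p,r)>0$ such that $\Gamma_k(r)-\Gamma(r)\ge\kappa/k^2$ for all $k\ge1$.

\noindent\textbf{Proof.} First condition on $m_1=m$, with $m$ in a compact interval $\mathcal J\subset(0,m^*)$. Below, $K$ denotes constants that depend only on $p$ and $\mathcal J$. Note that $\gamma$ is bounded away from zero on $\mathcal J$. Let $g$ be the left side of (\ref{gap}), and write $M_j=M_{\rho_j}$. By (\ref{gap}) and strong concavity of $\alpha$,
\[
\E|A-A^*|\le\sqrt g,\qquad \sum_jw_j\E[\ell(m_j)(M_j-m_j)^2]\le Kg .
\]

Let $\mathcal H_j$ be the event $\{M=M_j<m^*\}$. By (\ref{ruin}), $\Pr\{\mathcal H_j|\mathcal F_{\rho_j}\}\le|M_j-m_j|/\theta$. Obtain $\tilde A$ from $A$ by replacing $L(m_j)$ with $-\sigma$ on $\mathcal H_j$, for each $j$. The Cauchy--Schwarz inequality gives
\[
\E|A-\tilde A|\le\frac1\theta\sum_jw_j\E\big[\ell(m_j)|M_j-m_j|\big]\le K\sqrt g .
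\]
Hence $\E|A^*-\tilde A|\le K\sqrt g$.

On the event $\mathcal E=\{m<M<m^*\}$, let $j$ be the last index with $M_j<M$. Then $\tilde A$ equals
\[
A_j=\sum_{i\le j}w_iL(m_i)-\sigma\sum_{i>j}w_i .
\]
For each fixed $j$, the variable $A_j$ is $\mathcal F_{\rho_j}$--measurable. By (\ref{ruin}), the conditional density of $M$ on $(M_j,m^*)$ is at most $1/\theta$. Also, $\gamma\beta'$ is bounded away from zero on $[0,m^*]$. Thus, for every $\eta>0$,
\[
\Pr\{\mathcal E,\ |A^*-\tilde A|\le\eta\}\le\sum_{j=1}^{k+1}\Pr\{M_j<M<m^*,\ |\gamma\beta(M)-A_j|\le\eta\}\le Kk\eta .
\]
On the other hand, $\Pr\{\mathcal E\}=(m^*-m)/(m^*+\theta)$ is bounded away from zero. Taking $\eta$ to be a small multiple of $1/k$ gives $\E|A^*-\tilde A|\ge1/(Kk)$. Therefore $g\ge1/(Kk^2)$.

It remains to average over $m_1$. Since $0<m_r<m^*$,
\[
\epsilon_0:=L^2(m_r)-\Gamma(r)\ge L^2(m_r)-\Lambda(m_r)>0 .
\]
If $\E\Lambda(|m_1|)\ge\Gamma(r)+\epsilon_0/2$, we are done. Otherwise, (\ref{jensen}) gives $\E(L^2-\Lambda)(|m_1|)\ge\epsilon_0/2$. The function $L^2-\Lambda$ is continuous, and it vanishes at $0$ and on $[m^*,\theta]$. So $|m_1|$ lies in a compact interval $\mathcal J\subset(0,m^*)$ with probability bounded away from zero, where both $\mathcal J$ and the bound depend only on $p$ and $r$. Averaging the conditional bounds completes the proof. $\Box$

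\subsection{From Martingales to Exponents}

\noindent\textbf{Lemma 5.} With $\Gamma_\infty=\Gamma$, the limit $e_k$ exists and equals $1/[2(1-\theta^2)\Gamma_k(r)]$ for $1\le k\le\infty$.

\noindent\textbf{Proof.} For an admissible ensemble of depth $k$, the sequence $m_j=\E[Y|V_j]$ is a martingale with $m_{k+1}=\theta X$. Since $I(X;Y|V_j)=C-\E\phi(m_j)$, condition (\ref{adm}) reads $S_j\ge\E\phi(m_j)-\delta$.

We may assume that $\E\phi(m_1)\ge r$. If not, let $i$ be the last level with $\E\phi(m_i)<r$, and lower $S_1,\dots,S_i$ to $r$. After level $i$, insert a level $V'$ of rate $r$ that reveals $V_{i+1}$ with the probability that makes $\E\phi(\E[Y|V'])=r$. The term of $V'$ in (\ref{exp}) dominates $\psi_1,\dots,\psi_i$, so these levels can be deleted. The ensemble remains admissible, its depth does not increase, and its exponent does not decrease.

Let $A$ be the point of least $L^2$ norm in the convex hull of $L(m_1),\dots,L(m_{k+1})$, and put $s=\E A^2$. Then $s\ge\Gamma_k(r)\ge\Gamma(r)$, $|A|\le\sigma$, and $\E[AL(m_j)]\ge s$ for all $j$. Take the test channel with $\E_Q[Z|V_{k+1}]=\theta X-\epsilon A$. Taylor's theorem gives
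\begin{align*}
I_Q(V_j;Z)&\le\E\phi\big(m_j-\epsilon\E[A|V_j]\big)\le\E\phi(m_j)-\epsilon s+O(\epsilon^2),\\
D(Q)&=\frac{\epsilon^2s}{2(1-\theta^2)}+O(\epsilon^3).
\end{align*}
A suitable $\epsilon=\delta/s+O(\delta^2)$ makes all $\psi_j(Q)\le0$. Therefore
\[
E_k\le\frac{\delta^2}{2(1-\theta^2)\Gamma_k(r)}+O(\delta^3),
\]
with constants that depend only on $p$ and $r$, and not on $k$.

Conversely, fix a martingale and weights that are feasible in (\ref{Gk}). By mixing in the constant martingale $\theta$ with a small probability, we can make $\E\phi(m_1)>r$ at an arbitrarily small cost. Multiplying by an independent random sign makes $\E m_1=0$. Take $U_j=m_j$, $X=m_{k+1}/\theta$ and $S_j=\E\phi(m_j)-\delta$. This ensemble is admissible for small $\delta$.

Linearizing the convex function $\psi_j$ at $Q=W_2$ gives
\[
\psi_j(Q)\ge\delta+\E_Q[(Z-\theta X)L(m_j)],\qquad j\ge1 .
\]
For $\mu\in[0,1]$, the variational formula for the divergence then yields
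\begin{align*}
E_k\ge\min_Q\Big\{D(Q)+\mu\sum_{j\ge1}w_j\psi_j(Q)\Big\}
&\ge\mu\delta-\E\ln\E\big[e^{-\mu A(Y-\theta X)}\big|V_{k+1}\big]\\
&=\mu\delta-\tfrac12\mu^2(1-\theta^2)\E A^2+O(\mu^3).
\end{align*}
The choice $\mu=\delta/[(1-\theta^2)\E A^2]$ proves the lemma for finite $k$. The case $k=\infty$ follows from the uniformity of the upper bound and Lemma 3. $\Box$

\subsection{Proof of Theorem 2}

For $k=1$, we have $\E[A|m_1]=w_1L(m_1)+w_2\sigma m_1/\theta$. Its modulus is at least $|L(m_1)|$, because $L$ is odd and is convex on $[0,\theta]$. By (\ref{jensen}), $\Gamma_1(r)=L^2(m_r)$, and this value is attained with $w_1=1$. For these weights, the lower bound in Lemma 5 applies to $\KS$ as well. Together with $\KS\le E_1$ and Lemma 5, this proves (a). Part (b) follows from Lemmas 3, 4 and 5.

For (c), take a martingale with $m_1=m_r$ and $m_2\in\{-\theta,m^*\}$. Then
\[
\E L(m_2)=-\sigma+\frac{m_r+\theta}{\alpha(m^*)}<-\sigma+\frac{m_r+\theta}{\alpha(m_r)}=L(m_r).
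\]
Moving a small weight from $m_1$ to $m_2$ therefore gives $\Gamma_2(r)<\Gamma_1(r)$. Hence $E_2>E_1\ge\KS$ for small $\delta$, and Theorem 1 gives all the remaining inequalities.

Finally, fix the rates and lower the crossover probability of $W_1$. This only relaxes (\ref{adm}), so $E_2$ does not decrease. By Theorem 3 and compactness, $E_1$ is upper semicontinuous in $W_1$. Thus $E_2>E_1$ after a sufficiently small change, and Theorem 1 applies again. $\Box$

\section*{Appendix}
\subsection*{Proof of Theorem 4}

Let $\mathcal X$ be the set of complex cube roots of unity. Identify a distribution on $\mathcal X$ with its mean $\xi$, a point of the triangle $\mathcal T$ with vertices $\mathcal X$. Write $\langle a,b\rangle=\operatorname{Re}(a\bar b)$, and put $\xi_l=\frac14e^{2\pi il/d}$ for $1\le l\le d$. For a given $P_{UX}$, let $\xi_U=\E[X|U]$. Let $P^*$ be the distribution with $d$ equiprobable auxiliary letters and conditional means $\xi_1,\dots,\xi_d$.

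\medskip\noindent\emph{The weak channel.} Let $\mathcal Z$ be the set of $2d$-th roots of unity, and let
\[
W_2(z|x)=\frac{1+\epsilon\langle x,z\rangle}{2d}
\]
for a small $\epsilon>0$. Define channels $Q_\xi$, their output laws $q_\xi$ under the input $\xi$, and a law $T$, by the equations
\[
Q_\xi(z|x)\propto W_2(z|x)\frac{T(z)}{q_\xi(z)},\qquad T=\frac1d\sum_lq_{\xi_l}.
\]
At $\epsilon=0$, the uniform laws solve these equations. Their linearization, in terms of relative deviations from the uniform law, is
\[
2\dot q_\xi(z)=\epsilon\langle\xi,z\rangle+\dot T(z),\qquad \dot T=\frac1d\sum_l\dot q_{\xi_l}.
\]
This system is nonsingular, with $\dot T=0$ and $\dot q_\xi(z)=\frac\epsilon2\langle\xi,z\rangle$. The implicit function theorem gives a solution that is analytic in $(\epsilon,\xi)$ near $\{0\}\times\mathcal T$. Put
\[
g(\xi)=D(Q_\xi\|W_2|\xi)+D(q_\xi\|T).
\]
Each of the two terms equals $\epsilon^2|\xi|^2/16+O(\epsilon^3)$. By analyticity, $8g/\epsilon^2\to|\xi|^2$ in $C^2(\mathcal T)$ as $\epsilon\to0$.

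The vectors $q_{\xi_1},\dots,q_{\xi_d}$ are linearly independent for small $\epsilon>0$. Indeed, averaging the first defining equation over $x$ gives
\[
q_{\xi_l}(z)\propto\sqrt{T(z)}\,\sqrt{1+\epsilon\langle\tilde\xi_l,z\rangle},
\]
where $\tilde\xi_l\to\xi_l$ as $\epsilon\to0$. For $0\le m<d$,
\[
\frac1{2d}\sum_zz^m\sqrt{1+\epsilon\langle\tilde\xi_l,z\rangle}=\binom{1/2}m\Big(\frac{\epsilon\tilde\xi_l}2\Big)^m+O(\epsilon^{m+1}).
\]
After rescaling its rows, this $d\times d$ matrix tends to a nonsingular Vandermonde matrix.

\medskip\noindent\emph{The strong channel.} We construct $W_1$, with mutual information $\imath(\xi)$ at the input $\xi$, and a constant $\gamma>0$, such that
\begin{equation}\label{touch}
8g/\epsilon^2+\gamma\imath\ \text{ attains its maximum on }\mathcal T\text{ exactly at }\xi_1,\dots,\xi_d .
\end{equation}
For complex $|a|\le\frac14$, consider the binary--output channel that produces $1$ with probability $\frac13+\langle a,x\rangle$. Its mutual information $\imath_a(\xi)$ is $h(\frac13+\langle a,\xi\rangle)$ minus the affine function that agrees with it at the vertices. For a continuous function $s$ on the disc $|a|\le\frac14$, let $\Phi_s=\int s(a)\imath_a\,da$.

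All even derivatives of $h$ of order at least two are negative. By rotational symmetry, $\Phi_1=c_0-\sum_{m\ge1}c_m|\xi|^{2m}$ with $c_m>0$. Hence there is a constant $s_0>0$ such that $|\xi|^2+\Phi_{s_0}$ is maximized exactly on the circle $|\xi|=\frac14$.

The closure of the space $\{\Phi_s\}$ in $C^2(\mathcal T)$ contains every $\imath_a$, and hence all derivatives of $\imath_a$ with respect to $a$ at $a=0$. Since $h^{(m)}(\frac13)\ne0$ for $m\ge2$, it contains every polynomial that vanishes at the vertices. Call the values and gradients of a function at $\xi_1,\dots,\xi_d$ its \emph{jets}. It follows that $3d$ suitable functions $\Phi_{s_1},\dots,\Phi_{s_{3d}}$ have jets that form a basis of $\mathbb R^{3d}$. We can therefore approximate
\[
-\prod_l|\xi-\xi_l|^2\prod_{x\in\mathcal X}|\xi-x|^2
\]
arbitrarily well in $C^2$ by some $\Phi_{s'}$ with zero jets. A good enough approximation has negative definite Hessians at the $\xi_l$ and is negative elsewhere on $|\xi|\le\frac12$. For a small $\eta>0$, the function $s=s_0+\eta s'$ is then positive, and the maximizers of $|\xi|^2+\Phi_s$ on $\mathcal T$ are exactly the $\xi_l$, with negative definite Hessians.

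This last property survives every $C^2$--small perturbation with zero jets. Replace the integrals by Riemann sums over a fixed fine grid, and replace $|\xi|^2$ by $8g/\epsilon^2$. Restore the jets by adding to $s$ a small combination of $s_1,\dots,s_{3d}$, which keeps $s$ positive. Let $W_1$ choose a grid point $a$ with probability proportional to its weight in the Riemann sum, and output $a$ together with the corresponding binary output. Then (\ref{touch}) holds. Moreover, as $\epsilon\to0$, the function $\imath$ converges to a nonnegative, strictly concave function.

\medskip\noindent\emph{Comparison of the exponents.} Set
\[
R_y=\frac1d\sum_l\imath(\xi_l),\qquad R_z=\epsilon^3,\qquad \bar g=\frac1d\sum_lg(\xi_l).
\]
As $\epsilon\to0$, both $R_y$ and $\imath(0)-R_y$ stay bounded away from zero. So $P^*$ is admissible for small $\epsilon$. Under $P^*$, the test channel $Q_{\xi_U}$ satisfies (\ref{kkt}) with $w_1=1$. Hence $E_{\rm w}(P^*)\ge\bar g-R_z>0$.

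Let $P_{UX}$ be any admissible distribution. Since $\E\imath(\xi_U)\ge R_y$, (\ref{touch}) gives $\E g(\xi_U)\le\bar g$, with equality only if $\xi_U$ takes its values among the $\xi_l$. Use $Q=Q_{\xi_U}$ in (\ref{exp}). Then $\psi_2(Q)=O(\epsilon^2)-R<0$, and therefore
\[
E_{\rm w}(P)\le\max\big\{D(Q),\ \E g(\xi_U)-D(Q_Z\|T)-R_z\big\}.
\]
The first term is $\frac12\E g(\xi_U)+O(\epsilon^3)<\bar g-R_z$. The second term reaches $\bar g-R_z$ only if $\xi_U$ takes its values among the $\xi_l$ and $\E q_{\xi_U}=T$. By linear independence, this forces each $\xi_l$ to have probability $1/d$.

By compactness, the largest $E_{\rm w}$ over admissible distributions with $|\mathcal U|<d$ is thus strictly below $E_{\rm w}(P^*)$. Finally, modify $P^*$ by moving the points $\xi_l$ slightly toward $0$. Both constraints in (\ref{adm}) are then strict, so $E_{\rm s}>0$, and the strict comparison of the weak exponents persists. Every distribution with $E_{\rm s}>0$ is admissible, so the modified distribution has the required property. $\Box$

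\begin{thebibliography}{99}
\bibitem{ACZ} A. Auffinger, W.-K. Chen, and Q. Zeng, ``The SK model is infinite step replica symmetry breaking at zero temperature,'' \emph{Comm. Pure Appl. Math.}, vol.~73, 2020.
\bibitem{AM} R. Averbuch and N. Merhav, ``Exact random coding exponents and universal decoders for the asymmetric broadcast channel,'' arXiv:1702.08003, 2017.
\bibitem{AWM} R. Averbuch, N. Weinberger, and N. Merhav, ``Expurgated bounds for the asymmetric broadcast channel,'' arXiv:1711.10299, 2017.
\bibitem{AY} J. Az\'ema and M. Yor, ``Une solution simple au probl\`eme de Skorokhod,'' \emph{S\'eminaire de Probabilit\'es XIII}, 1979.
\bibitem{Berg} P. P. Bergmans, ``Random coding theorem for broadcast channels with degraded components,'' \emph{IEEE Trans. Inf. Theory}, vol.~19, 1973.
\bibitem{BNZ} S. Borade, B. Nakibo\u{g}lu, and L. Zheng, ``Unequal error protection: An information theoretic perspective,'' arXiv:0803.2570, 2008.
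\bibitem{CT} D. Cao and V. Y. F. Tan, ``Exact error and erasure exponents for the asymmetric broadcast channel,'' arXiv:1801.05112, 2018.
\bibitem{Cover} T. M. Cover, ``Broadcast channels,'' \emph{IEEE Trans. Inf. Theory}, vol.~18, 1972.
\bibitem{CK} I. Csisz\'ar and J. K\"orner, \emph{Information Theory: Coding Theorems for Discrete Memoryless Systems}, 2nd ed., Cambridge University Press, 2011.
\bibitem{Kaspi} Y. Kaspi and N. Merhav, ``Error exponents for broadcast channels with degraded message sets,'' arXiv:0906.1339, 2009.
\bibitem{KM77} J. K\"orner and K. Marton, ``General broadcast channels with degraded message sets,'' \emph{IEEE Trans. Inf. Theory}, vol.~23, 1977.
\bibitem{KS} J. K\"orner and A. Sgarro, ``Universally attainable error exponents for broadcast channels with degraded message sets,'' \emph{IEEE Trans. Inf. Theory}, vol.~26, 1980.
\bibitem{GREM} N. Merhav, ``The generalized random energy model and its application to the statistical physics of ensembles of hierarchical codes,'' arXiv:0712.4209, 2007.
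\bibitem{Bin} N. Merhav, ``Exact random coding error exponents of optimal bin index decoding,'' arXiv:1404.7604, 2014.
\bibitem{Nair} C. Nair, ``Upper concave envelopes and auxiliary random variables,'' \emph{Int. J. Adv. Eng. Sci. Appl. Math.}, vol.~5, 2013.
\bibitem{NE} C. Nair and A. El Gamal, ``The capacity region of a class of three-receiver broadcast channels with degraded message sets,'' \emph{IEEE Trans. Inf. Theory}, vol.~55, 2009.
\bibitem{Obloj} J. Ob\l\'oj, ``The Skorokhod embedding problem and its offspring,'' \emph{Probability Surveys}, vol.~1, 2004.
\bibitem{SS} S. Shamai and A. Steiner, ``A broadcast approach for a single-user slowly fading MIMO channel,'' \emph{IEEE Trans. Inf. Theory}, vol.~49, 2003.
\bibitem{Tan} V. Y. F. Tan, ``Second-order asymptotics for the scalar Gaussian broadcast channel,'' arXiv:2611.01583, 2026.
\end{thebibliography}

\end{document}
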